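# Weak uniform rotundity and the limits of two inexact proximal point methods in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iusem and Gárciga Otero studied two Bregman proximal point methods with a constant relative error, one with a projection step and one with an extragradient step. They proved optimality of the weak accumulation points for regularizing functions which are uniformly convex and uniformly smooth on bounded sets. We determine how far these hypotheses can be relaxed for the extragradient method. We work in a reflexive space, with regularizing functions which are strictly convex, Gâteaux differentiable and bounded on bounded sets, and which have bounded Bregman level sets and a surjective derivative. For each tolerance $\sigma\in(0,1)$, the optimality result holds for all maximal monotone operators with zeroes and all bounded parameter sequences if and only if the function is weakly uniformly rotund on bounded sets. When this condition fails, both methods can have a nonoptimal weak accumulation point, for a $C^1$ convex objective and suitable parameters tending to zero. Hence the extragradient method admits an appropriate function of this class exactly when the unit ball of the space is a uniform Eberlein compact. We exhibit a reflexive space in which the exact method admits such a function, while neither inexact method does for any positive tolerance.

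**Keywords:** proximal point method, relative error, Bregman distance, weak uniform rotundity, uniform Eberlein compact.

## 1 Introduction

The Proximal Point method finds a zero of a maximal monotone operator $T$ by solving a sequence of regularized inclusions. Its theory in Hilbert spaces was developed in [19]. In a reflexive Banach space $B$ one chooses a convex differentiable $f:B\to\mathbb R$ and a bounded sequence of positive parameters $\lambda_k$, and solves

$$\lambda_k[f'(x^k)-f'(x^{k+1})]\in T(x^{k+1}).\tag{1}$$

This iteration was analyzed in [6]. Progress is measured by the Bregman distance

$$D_f(x,y)=f(x)-f(y)-\langle f'(y),x-y\rangle.\tag{2}$$

Solodov and Svaiter [20], [21] showed that a fixed relative error $\sigma$ can be accepted in the subproblems if each one is followed by a correction. Iusem and Gárciga Otero [12] carried both corrections to Banach spaces. Their Algorithm I uses a Bregman projection and their Algorithm II an extragradient step. They proved that all weak accumulation points of $\{x^k\}$ are zeroes of $T$, if zeroes exist, under four assumptions H1–H4 on $f$, recalled in Section 2. Two of these, H2 and H3, ask for uniform convexity and uniform smoothness on bounded sets. They restrict the theory to superreflexive spaces (cf. [5]).

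We review next some later work. Hypotheses of the same two kinds appear in the proximal point results of [1] and [18]. The consequence of H2 which is actually used, called sequential consistency, is studied in [17]. Existence of inexact iterates under weaker assumptions is proved in [16]. In finite dimension, where the difficulties come from the boundary of the domain of $f$, the classical hypotheses are examined in [15], and a recent analysis with relative errors is [14]. The examples in [2], [10] and [11] rule out strong convergence, but their weak limits are solutions. We know of no earlier necessary condition, on $f$ or on $B$, for optimality of the weak accumulation points of Algorithms I and II.

In this paper we give such a condition, denoted by W: bounded sequences whose Bregman distance tends to zero must have a weakly null difference. All our results concern the class $\mathcal G$ of Section 2, which retains H1, H4 and boundedness on bounded sets.

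The main result, Theorem 2 in Section 4, gives a counterexample for **every** $f\in\mathcal G$ which fails W, for both algorithms and every positive tolerance. The parameters $\lambda_k$ are part of the construction and tend to zero, as [12] allows. The iterates pass through infinitely many planes while losing little of their distance to a solution, an idea taken from the Hilbert space examples of Güler [10] and Hundal [11]. Here this must be done for an arbitrary $f$, and the path must visit prescribed places where $f$ is almost flat. At these places an admissible error moves the iterate a fixed distance away from a hyperplane containing all solutions.

Section 3 shows that W is also sufficient for Algorithm II, without H3. Section 2 identifies the spaces where W can hold. Section 5 combines these results, applies them to the augmented Lagrangian methods of [12], and gives a Hilbert space example with constant parameters.

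## 2 On weakly uniformly rotund regularizing functions

Throughout, $B$ is a real reflexive Banach space. For a convex Gâteaux differentiable $f:B\to\mathbb R$, let $\nu_f(x,t)=\inf\{D_f(y,x):\|y-x\|=t\}$. The function $f$ is *totally convex* if $\nu_f(x,t)>0$ for all $x$ and all $t>0$. The assumptions of [12] are the following.

**H1:** Each function $D_f(x,\cdot)$ has bounded level sets.

**H2:** For each $t>0$, $\nu_f(\cdot,t)$ has a positive infimum on every bounded set.

**H3:** $f'$ is uniformly continuous on bounded sets.

**H4:** $f':B\to B^*$ is onto.

Let $\mathcal G=\mathcal G(B)$ be the class of strictly convex, Gâteaux differentiable $f:B\to\mathbb R$ which are bounded on bounded sets and satisfy H1 and H4. Since H3 implies boundedness on bounded sets ([12], Proposition 4), $\mathcal G$ contains every finite function covered by the convergence theorems of [12]. It also contains the square of any equivalent smooth and strictly convex norm. Every reflexive space has such a norm (see [8]).

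Take $f\in\mathcal G$. Then $f$ is Lipschitz on bounded sets. By H4 its conjugate $f^*$ is finite, hence continuous, so $D_f(\cdot,x)$ has bounded level sets. Thus $D_f(\cdot,x)$ has a unique minimizer on each closed hyperplane, the *Bregman projection* of $x$.

We put $\Delta_f(y,d)=f(y+d)+f(y-d)-2f(y)$, and omit the subscript of $D_f$ and $\Delta_f$ when convenient. By convexity, $\Delta(y,td)$ is nondecreasing in $t\ge0$. From (2) we obtain

$$D(p,x)=D(p,y)+D(y,x)+\langle f'(x)-f'(y),y-p\rangle,\tag{3}$$

$$D(y+d,x)+D(y-d,x)=2D(y,x)+\Delta(y,d).\tag{4}$$

Our condition is the following.

**W:** If $\{x_n\}$ and $\{y_n\}$ are bounded and $D_f(y_n,x_n)\to0$, then $y_n-x_n\rightharpoonup0$.

H2 gives the same implication with convergence in norm. The next lemma says that W is weak uniform rotundity of $f$ on bounded sets.

**Lemma 1.** *A function $f\in\mathcal G$ satisfies W if and only if*

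$$\{y_n\},\{d_n\}\text{ bounded},\quad\Delta_f(y_n,d_n)\to0\quad\Longrightarrow\quad d_n\rightharpoonup0.\tag{5}$$

*Proof.* Taking $x=y$ and $x=y-d$ in (4) gives $D(y+d,y)\le\Delta(y,d)\le D(y+d,y-d)$. □

A norm is *weakly uniformly rotund* (WUR) if $p_n-q_n\rightharpoonup0$ whenever $\|p_n\|=\|q_n\|=1$ and $\|p_n+q_n\|\to2$. A compact space is *uniform Eberlein* if it is homeomorphic to a weakly compact subset of a Hilbert space.

**Proposition 1.** *The following statements are equivalent.*

*i) Some $f\in\mathcal G$ satisfies W.*

*ii) $B$ has an equivalent WUR norm.*

*iii) The square of some equivalent norm belongs to $\mathcal G$ and satisfies W.*

*iv) The unit ball of $B$, with the weak topology, is uniform Eberlein.*

*Proof.* A Banach space has an equivalent uniformly Gâteaux smooth norm if and only if its dual ball is uniform Eberlein in the weak\* topology [9]. A norm is uniformly Gâteaux smooth if and only if its dual norm is weak\* uniformly rotund ([8], Section II.6). These two theorems, applied to $B^*$, give the equivalence of (ii) and (iv). Clearly (iii) implies (i).

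Assume (i). The function $g(x)=D_f(x,0)+D_f(-x,0)$ is even, convex and Lipschitz on bounded sets. It has bounded level sets and satisfies (5). Let $|\cdot|$ be the equivalent norm with unit ball $\{g\le1\}$. If $|p_n|=|q_n|=1$ and $|p_n+q_n|\to2$, then $g(p_n)=g(q_n)=1$ and $g((p_n+q_n)/2)\to1$. Hence $p_n-q_n\rightharpoonup0$, which proves (ii).

Assume (ii), and let $f_0$ be the square of a WUR norm $|\cdot|$. If $\Delta_{f_0}(y_n,d_n)\to0$ along bounded sequences, then $|y_n\pm d_n|-|y_n|\to0$. It follows that $f_0$ satisfies (5). We now use a standard form of Asplund averaging. Take an equivalent smooth norm $\|\cdot\|_s$, and put

$$f_j(x)=\min_u\{f_0(u)+j\|x-u\|_s^2\},\qquad f=\sum_{j\ge1}2^{-j}f_j.$$

Each $f_j$ is the square of an equivalent norm. It is Gâteaux differentiable, because at each point it is touched from above by a Gâteaux differentiable function. On bounded sets the $f_j$ are equi-Lipschitz and converge uniformly to $f_0$. Thus $f$ is the square of an equivalent smooth norm. Since $\Delta_f\ge2^{-j}\Delta_{f_j}$ for all $j$, $\Delta_f\to0$ along bounded sequences implies $\Delta_{f_0}\to0$. So $f$ satisfies (5), and in particular is strictly convex. This proves (iii). □

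Under H2, the proof that (i) implies (ii) produces a uniformly convex norm, so $B$ is superreflexive. In contrast, (iv) holds in every separable reflexive space, since its ball is weakly metrizable. An example which is not superreflexive is $(\bigoplus_n\ell_1^n)_2$.

The next construction adapts the examples of Benyamini and Starbird [3] and of Kutzarova and Troyanski [13]. The combinatorial idea is theirs.

**Proposition 2.** *There is a reflexive space $B_0$ such that the statements of Proposition 1 hold for $B_0^*$ and fail for $B_0$.*

*Proof.* Let $\Gamma=\prod_{n\ge1}\{1,\dots,n\}$. Call $A\subset\Gamma$ *admissible* if, for some $n$, its elements agree in the first $n-1$ coordinates and have pairwise different $n$-th coordinates. Admissible sets are finite, and a set is admissible if all its finite subsets are. Hence the set $K$ of vectors in $\{-1,0,1\}^\Gamma$ with admissible support is pointwise compact, and so weakly compact in $c_0(\Gamma)$. The unit ball of $\ell_2(\Gamma)$ is also weakly compact there.

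By [7], each weakly compact subset of a Banach space lies in the unit ball of a continuously embedded reflexive space. Apply this to the union of these two sets, and let $B_0$ be the closure of $\ell_2(\Gamma)$ in the resulting space.

Let $S:B_0^*\to\ell_2(\Gamma)$ be the adjoint of the inclusion. By density, a bounded sequence $\{\xi_n\}$ with $S\xi_n\to0$ is weakly null. Therefore $(\|\xi\|^2+\|S\xi\|_2^2)^{1/2}$ is a WUR norm on $B_0^*$.

Suppose that $f\in\mathcal G(B_0)$ satisfies W, and let $e_\gamma$ be the coordinate vectors. By (5), $\Gamma$ is the union of the sets

$$\Gamma_j=\{\gamma:\Delta_f(y,e_\gamma)\ge1/j\text{ whenever }\|y\|\le1\}.$$

By Baire's theorem, some $\Gamma_j$ is dense in a cylinder of $\Gamma$. It then contains admissible sets $\{\gamma_1,\dots,\gamma_n\}$ with $n$ arbitrarily large. All partial sums of $\sum_i\pm e_{\gamma_i}$ lie in $K$. We can choose the signs successively so that each new term increases $f$ by at least $1/(2j)$. Thus $f$ is unbounded on the unit ball, a contradiction. □

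## 3 The inexact methods under condition W

We state the algorithms of [12] with the vectors $v^k$ and $e^k$ of that paper divided by $\lambda_k$. A *step* is a quadruple $(x,\tilde x,v,x^+)$ with $\tilde x\ne x$ and $0\ne v\in B^*$ which obeys one of the following rules. We call $\tilde x$ its *auxiliary point*.

**Algorithm I** ($0\le\sigma\le1$). The error $e=f'(x)-f'(\tilde x)-v$ satisfies

$$\|e\|\le\sigma\begin{cases}D(\tilde x,x)&\text{if }\|x-\tilde x\|<1,\\ \nu_f(x,1)&\text{otherwise,}\end{cases}\tag{6}$$

and $x^+$ is the Bregman projection of $x$ onto $H=\{p:\langle v,p-\tilde x\rangle=0\}$.

**Algorithm II** ($0\le\sigma<1$).

$$f'(x^+)=f'(x)-v,\qquad D(\tilde x,x^+)\le\sigma D(\tilde x,x).\tag{7}$$

A *run* for $T$ and $\{\lambda_k\}$ is an infinite sequence of steps $(x^k,\tilde x^k,v^k,x^{k+1})$ with $\lambda_kv^k\in T(\tilde x^k)$. An *exact step* has $x^+=\tilde x$ and $v=f'(x)-f'(\tilde x)$. It obeys both rules, and runs made of exact steps are the sequences (1).

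We call an algorithm *reliable* for $(f,\sigma)$ if, for every maximal monotone $T$ with zeroes, every bounded $\{\lambda_k\}\subset(0,\infty)$ and every run, all weak accumulation points of $\{x^k\}$ are zeroes of $T$. Theorems 2(i) and 3(i) of [12] give reliability under H1–H4.

For a step of Algorithm II and any $p\in B$, (2) gives

$$D(p,x)-D(p,x^+)=\langle v,\tilde x-p\rangle+D(\tilde x,x)-D(\tilde x,x^+).\tag{8}$$

**Lemma 2.** *Let $f\in\mathcal G$, let $T$ be monotone with $0\in T(x^*)$, and consider a run of Algorithm II. Then $\{x^k\}$, $\{f'(x^k)\}$ and $\{\tilde x^k\}$ are bounded. Moreover $D(\tilde x^k,x^k)$, $D(\tilde x^k,x^{k+1})$ and $\gamma_k=\langle v^k,\tilde x^k-x^*\rangle$ tend to zero.*

*Proof.* By monotonicity, $\gamma_k\ge0$. As in [12], (7) and (8) show that $D(x^*,x^k)$ is nonincreasing and that the three sequences are summable. By H1, $\{x^k\}$ is bounded, and hence so is $\{f'(x^k)\}$.

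Let $\rho$ be the diameter of $U=\{p:D(x^*,p)\le D(x^*,x^0)+1\}$, and let $\epsilon_k=D(\tilde x^k,x^k)>0$. Suppose that $\|\tilde x^k-x^k\|\ge\rho+2$. Take $q\in[x^k,\tilde x^k]$ at distance $\rho+2$ from $x^k$, so that $D(q,x^k)\le\epsilon_k$. A minimizer $p$ of $D(\cdot,x^k)+\epsilon_k\|\cdot-q\|$ satisfies $\|p-q\|\le1$ and $\|f'(p)-f'(x^k)\|\le\epsilon_k$. By (3),

$$D(x^*,p)\le D(x^*,x^k)+\epsilon_k\|p-x^*\|.$$

For large $k$ this gives $p\in U$, although $\|p-x^k\|>\rho$. So $\|\tilde x^k-x^k\|<\rho+2$ eventually. □

**Theorem 1.** *Let $f\in\mathcal G$.*

*i) If $f$ satisfies W, then Algorithm II is reliable for every $\sigma\in[0,1)$.*

*ii) If $f^*$ belongs to $\mathcal G(B^*)$ and satisfies W, then the exact method (1) is reliable.*

*Proof.* Let $x^{k_j}\rightharpoonup\bar x$ and $\lambda_k\le\bar\lambda$. By maximality, it suffices to prove that $\langle u,x-\bar x\rangle\ge0$ whenever $u\in T(x)$. Monotonicity gives

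$$\lambda_k^{-1}\langle u,x-\tilde x^k\rangle\ge\langle f'(x^k)-f'(x^{k+1}),x-x^*\rangle-\gamma_k.\tag{9}$$

In case (i), Lemma 2 and W imply $\tilde x^k-x^k\rightharpoonup0$ and $\tilde x^k-x^{k+1}\rightharpoonup0$. Hence $\tilde x^{k_j+i}\rightharpoonup\bar x$ for each fixed $i$. Suppose that $\langle u,x-\bar x\rangle<-\alpha<0$. As in the usual ergodic arguments, we sum (9) over a block $k_j\le k<k_j+N$. Letting $j\to\infty$, we get

$$N\alpha/\bar\lambda\le2\|x-x^*\|\sup_k\|f'(x^k)\|,$$

which is false for large $N$.

In case (ii), $D_{f^*}(f'(x^k),f'(x^{k+1}))=D_f(x^{k+1},x^k)\to0$, so $f'(x^k)-f'(x^{k+1})\rightharpoonup0$. Multiply (9) by $\lambda_k$ and take limits along $k=k_j-1$. □

## 4 Necessity of condition W

In this section $f\in\mathcal G$ fails W, and $\sigma>0$ is fixed.

### 4.1 Flat segments and exact steps in a plane

By Lemma 1, after passing to a subsequence and shortening the vectors $d_n$, we have bounded sequences $\{y_n\}$, $\{d_n\}$, a functional $h$ of norm one, and $\varepsilon\in(0,1]$ such that

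$$\Delta(y_n,d_n)\to0,\qquad\langle h,d_n\rangle=\varepsilon.\tag{10}$$

We may assume that $\{y_n\}$ converges weakly. Both algorithms commute with translations, and are unaffected by adding an affine function to $f$. So we assume that $y_n\rightharpoonup0$, $f(0)=0$ and $f'(0)=0$. A perturbation of $\{y_n\}$ tending to zero in norm preserves (10), so we also assume that $\langle h,y_n\rangle=0$.

No subsequence of $\{y_n\}$ tends to zero in norm. Otherwise $f(d_n)\to0$ along it, and a weak accumulation point of these $d_n$ would be a nonzero minimizer of $f$.

Define the *level* of $p\in B$ as

$$\ell(p)=D(0,p)=\langle f'(p),p\rangle-f(p)=f^*(f'(p)).$$

Passing to a subsequence, we have $\ell(y_n)\to c\ge0$ and $\inf_n\|y_n\|>0$. Fix $R\ge1$ which bounds $\|y_n\|$, $1/\|y_n\|$ and $\|d_n\|$, and also bounds $\|p\|$ and $\|f'(p)\|$ on $\{\ell\le c+1\}$. Put

$$C=3R^2,\qquad\theta=1/(4R).$$

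A point $x$ is *aligned* with a term $y$ of $\{y_n\}$ if $\ell(x)\le c+1$ and there is $t>0$ with

$$\langle f'(x),y\rangle=\langle f'(ty),y\rangle,\qquad\ell(ty)>c.$$

Until the end of Subsection 4.3, we fix $x^\circ$ aligned with $y$, and put $\eta=\ell(ty)-c>0$. We write $y'=y_n$ and $d=d_n$, where $n$ is sufficiently large, depending on $x^\circ$ and $y$. Our aim is to pass from $x^\circ$ to a point which is aligned with $y'$ and lies away from $\ker h$.

Before choosing $n$, fix $M_0\in(0,\eta/2)$ such that

$$\Delta(wy,\theta u/5)>2M_0\quad\text{whenever }|w|\le C,\ \|u\|\le R,\ \langle h,u\rangle=\varepsilon.\tag{11}$$

This is possible because the left-hand side is positive and lower semicontinuous on this set of pairs $(w,u)$, which is compact when $u$ carries the weak topology.

Let $E=\operatorname{span}\{y,y'\}\subset\ker h$. For large $n$, a norming functional of $y$ has modulus at most $\|y'\|/3$ at $y'$. It follows that $|w|,|z|\le3R\|wy+zy'\|$. We write $p=w(p)y+z(p)y'$ for $p\in E$, and put

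$$a(p)=\langle f'(p),y\rangle,\qquad b(p)=\langle f'(p),y'\rangle\qquad(p\in B).$$

On $E\cap\{\ell\le c+1\}$, all four coordinates are bounded in modulus by $C$.

Let $\Phi$ be the conjugate of $(w,z)\mapsto f(wy+zy')$, and $\kappa$ the conjugate of $z\mapsto f(zy')$. Both are finite by H4, and they are strictly convex and $C^1$. The map $p\mapsto(a(p),b(p))$ is a homeomorphism of $E$ onto $\mathbb R^2$. On $E$ we have

$$\Phi(a,b)=\ell,\qquad\nabla\Phi(a,b)=(w,z),$$

and on the line $\mathbb Ry'$ we have $\kappa(b)=\ell$.

Put $a^\circ=a(x^\circ)>0$ and $b^\circ=b(x^\circ)$. Note that $b^\circ\to0$ as $n\to\infty$. Let $p^\circ\in E$ have dual coordinates $(a^\circ,b^\circ)$. Comparing the suprema which define the conjugates, we get

$$c+\eta\le\ell(p^\circ)\le\ell(x^\circ),\qquad\kappa(b^\circ)\le\ell(x^\circ).$$

Since $a^\circ w(p^\circ)+b^\circ z(p^\circ)\ge\ell(p^\circ)\ge\eta$, we have $w(p^\circ)>0$ for large $n$. The supremum defining $\kappa(b^\circ)$ is attained at a point of level at most $c+1$, so $\kappa(b^\circ)\le C|b^\circ|$.

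The function $t\mapsto\ell(ty')$ increases continuously from $0$ to $\infty$ on $[0,\infty)$. Define $t^*>1$ and $b^*>0$ by

$$\ell(t^*y')=c+\eta_n,\qquad\eta_n=|\ell(y')-c|+C|b^\circ|+1/n,\qquad b^*=b(t^*y').$$

Then $\eta_n\to0$, $\kappa(b^\circ)<\kappa(b^*)$ and $b^\circ<b^*$. By (3), $D(y',t^*y')\le\ell(t^*y')-\ell(y')\le2\eta_n$.

For $w\ge0$, let $q(w)$ be the point of $E$ with first coordinate $w$ and with $b(q(w))=b^*$. This is a continuous curve starting at $t^*y'$, along which $a$ increases strictly. Put

$$M(w)=D(y',q(w))+\Delta(y',d).$$

For $0\le w'<w$, write $a=a(q(w))$ and $a'=a(q(w'))$. By (3),

$$M(w)-M(w')=\ell(q(w))-\ell(q(w'))=D(q(w'),q(w))+(a-a')w'\le(a-a')w.\tag{12}$$

Thus $M$ is continuous and strictly increasing, and it is unbounded by H1. Also $M(0)\to0$ as $n\to\infty$. For large $n$, $M(w)\le M_0$ implies $\ell(q(w))<c+\eta$.

**Lemma 3.** *For large $n$, every $x=q(w)$ with $w>0$ and $M(w)\le M_0$ can be reached from $x^\circ$ by finitely many exact steps with the following properties. Their endpoints lie in $E$, with positive first coordinate and level at most $c+1$. If one of these steps has endpoint $p$ and functional $v$, then $\langle v,p\rangle>0$, while $v$ is nonpositive at $y'$ and at all later endpoints.*

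*Proof.* Fix $L$ with $\ell(x)<L<\ell(p^\circ)$, and consider the compact set

$$Q=\{p\in E:w(p)\ge0,\ b^\circ\le b(p)\le b^*,\ \ell(x)\le\ell(p)\le L\}.$$

A point of $Q$ with $w(p)=0$ would have $\ell(p)=\kappa(b(p))\le\kappa(b^*)<\ell(x)$. Hence $w(p)$ has a positive minimum on $Q$, and the slope $s(p)=z(p)/w(p)$ is bounded there.

We construct a path backwards. Let $\tau=(b^*-b^\circ)/N$ and $p_N=x$. Given $p_i\in Q$ with $i\ge1$, choose $s_i\in(s(p_i),s(p_i)+1/N)$ and define $p_{i-1}\in E$ by

$$a(p_{i-1})=a(p_i)+\tau s_i,\qquad b(p_{i-1})=b(p_i)-\tau.$$

The functional $v_i=f'(p_{i-1})-f'(p_i)$ acts on $E$ as $\tau(s_iw-z)$. By convexity of $\Phi$,

$$0<\langle v_i,p_i\rangle\le\ell(p_{i-1})-\ell(p_i)\le\langle v_i,p_{i-1}\rangle.$$

Since $\nabla\Phi$ is uniformly continuous on bounded sets, $\|p_{i-1}-p_i\|\to0$ as $N\to\infty$, uniformly over these choices. As $\langle v_i,p_i\rangle\le\tau C/N$, the last expression is uniformly $o(\tau)$. Hence, for large $N$, induction shows that $p_N,\dots,p_0$ all lie in $Q$.

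For the limiting choice $s_i=s(p_i)$, strict monotonicity of $f'$ gives $\langle v_i,p_{i-1}\rangle>0$, that is, $s(p_{i-1})<s(p_i)$. We take each $s_i$ so close to $s(p_i)$ that this inequality persists and, if $i<N$, that $s_i\le s(p_{i+1})$. Then $\langle v_i,p_j\rangle\le0$ for $j>i$, and $\langle v_i,y'\rangle=-\tau$.

It remains to enter this path from $x^\circ$. The points $p_0$ and $p^\circ$ have the same coordinate $b$ and positive coordinate $w$, and $\ell(p_0)<\ell(p^\circ)$. Thus $a(p_0)<a^\circ$, and the inequality

$$\langle f'(x^\circ)-f'(p_i),p_i\rangle>0$$

holds for $i=0$. Take the largest $i$ for which it holds, and put $v=f'(x^\circ)-f'(p_i)$. Then $\langle v,y'\rangle\le0$. If $i<N$, then

$$\langle v,p_{i+1}\rangle=\langle f'(x^\circ)-f'(p_{i+1}),p_{i+1}\rangle-\langle v_{i+1},p_{i+1}\rangle<0.$$

Every later $p_j$ is a nonnegative combination of $p_{i+1}$ and $y'$. So $x^\circ,p_i,\dots,p_N$ is the required path. □

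We complete this path with one inexact step. A step $(x,\tilde x,v,x^+)$ is called *$\delta$-lateral* if it has the following properties.

**L1:** $x=q(w)$, with $w>0$ and $M(w)\le M_0$.

**L2:** $\tilde x=\alpha x+\gamma y'$, with $0<\alpha<1$, $\gamma\ge0$ and $|z(\tilde x)|\le C$.

**L3:** $\langle v,y'\rangle=0<\langle v,\tilde x\rangle$.

**L4:** $\ell(x^+)\le\ell(x)$ and $\langle h,x^+\rangle\ge\delta$.

In both algorithms $f'(x)-f'(x^+)$ is a multiple of $v$. A lateral step therefore has $b(x^+)=b^*$, so $x^+$ is aligned with $y'$.

### 4.2 Lateral steps for Algorithm II

The following lemma holds for any $f\in\mathcal G$, $h\in B^*$ and $\varepsilon>0$.

**Lemma 4.** *Let $\langle h,\tilde x\rangle=0$ and $\langle h,p\rangle=\varepsilon$. Let $x^+$ be the Bregman projection of $\tilde x$ onto $\{\langle h,\cdot\rangle=\varepsilon/2\}$. Then $f'(x^+)-f'(\tilde x)\in\mathbb Rh$ and $D(\tilde x,x^+)\le D(p,\tilde x)$.*

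*Proof.* By optimality, $f'(x^+)-f'(\tilde x)=\tau h$ for some $\tau$. By (3), $D(\tilde x,x^+)+D(x^+,\tilde x)=\tau\varepsilon/2$, and also $D(p,\tilde x)=D(p,x^+)+D(x^+,\tilde x)+\tau\varepsilon/2$. □

**Lemma 5.** *For large $n$, Algorithm II has an $(\varepsilon/2)$-lateral step.*

*Proof.* Take $n$ so large that $2M(0)<\sigma(M_0-M(0))$. Let $x=q(w)$ with $M(w)=M_0$, and let $\tilde x=q(w')$ with $w'>0$ small. Take $x^+$ from Lemma 4, and put $v=f'(x)-f'(x^+)$. Lemma 4 with $p=y'+d$, together with (4), gives $D(\tilde x,x^+)\le2M(w')$. By (12), $D(\tilde x,x)\to M_0-M(0)$ as $w'\to0$. So (7) holds for small $w'$.

L2 holds for small $w'$, because $\alpha=w'/w$ and $\gamma\to t^*$. On $E$, $v$ is a positive multiple of the first coordinate, which gives L3. Finally, L4 follows from (8) with $p=0$. □

### 4.3 Lateral steps for Algorithm I

To use the first case of (6), we need $\tilde x$ to be close to $x$ in norm. The hyperplane $H$ must also meet a region where $f$ is almost flat, at a definite distance from $\ker h$. We obtain both by selecting two suitable scales on the curve $q$.

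**Lemma 6.** *Given $K>0$ and $P\in\mathbb N$, there is $n_0$ with the following property. For any $0<\alpha\le\beta$ there is $J$ such that, if*

$$u_0\ge\alpha,\qquad0<u_j\le\beta\quad(0\le j\le J),\qquad u_{j+1}\ge u_j/2\quad(0\le j<J),$$

*and $\{0,\dots,J\}$ is colored with $P$ colors, then some $i<j$ of the same color satisfy $j-i\le n_0$ and $\sum_{l=i}^{j-1}u_l\ge2Ku_j$.*

*Proof.* Take an integer $N\ge4K$, and put $n_0=4N^2P$ and $U_j=2^{-j/N}u_j$. Call $j$ a *record* if $U_j\le U_l$ for all $l<j$. The running minimum of $U_j$ changes only at records, and each time it is divided by at most $4$. It starts at or above $\alpha$ and ends at or below $2^{-J/N}\beta$. For large $J$ there are therefore at least $J/(3N)$ records.

At least $J/(3N^2P)$ of them share a color and a residue modulo $N$. For large $J$, two of these satisfy $N\le j-i\le n_0$. Since $j$ is a record, $u_l\ge u_j/2$ for $j-N\le l<j$. Summing these inequalities gives the result. □

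**Lemma 7.** *There is $\delta>0$, depending only on $R$, $\varepsilon$ and $\sigma$, such that Algorithm I has a $\delta$-lateral step for large $n$.*

*Proof.* Let $K$ be a large constant. All requirements on it below involve only $R$, $\varepsilon$ and $\sigma$. Divide $[-C,C]^2$ into $P$ squares of side at most $\theta/4$, and take $n_0$ from Lemma 6. Take the corresponding $J$ for $\alpha=M_0/C$ and $\beta=4C$.

*Choice of $x$.* For large $n$ there are $w_j>0$ with $M(w_j)=2^{-j}M_0$, for $0\le j\le J+1$. Put $u_j=M(w_j)/w_j$. By (12),

$$a(q(w_j))-a(q(w_{j+1}))\ge u_j/2.\tag{13}$$

Thus $u_j\le4C$ for $j\le J$. Also $u_0\ge M_0/C$ and $u_{j+1}\ge u_j/2$. Color $j$ by a square containing the coordinates $(w,z)$ of $q(w_j)$, and take $i<j$ from Lemma 6. Put

$$x=q(w_i),\quad x'=q(w_j),\quad S=M(w_i),\quad m=M(w_j),\quad\zeta=f'(x)-f'(x'),\quad A=\langle\zeta,x'\rangle.$$

Then L1 holds and $\langle\zeta,y'\rangle=0$. From (12), (13) and Lemma 6,

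$$S=m+D(x',x)+A,\qquad Km\le A\le S,\qquad2m\le S\le2^{n_0}m.\tag{14}$$

We claim that $z(x)\ge-\theta/4$. Otherwise $p=(1-\nu)x+\nu y'$ is a multiple $wy$ of $y$, with $|w|\le C$, for some $\nu\in[\theta/5,1)$. By (4) and convexity of $D(\cdot,x)$,

$$\Delta(p,\nu d)\le D(p+\nu d,x)+D(p-\nu d,x)\le\nu[D(y'+d,x)+D(y'-d,x)]\le2M_0.$$

This contradicts (11).

*Choice of $\tilde x$.* Put $x_\theta=(1-\theta)x'+\theta y'$. Let $s$ minimize $D(x_\theta+sy',x')+2m|s|$ over $\mathbb R$, and put

$$\tilde x=x_\theta+sy',\qquad\omega=f'(\tilde x)-f'(x').$$

Since $D(x_\theta,x')\le\theta m$, we have $|s|\le\theta/2$. By optimality, $|\langle\omega,y'\rangle|\le2m$. Moreover $\|x-x'\|\le\theta R/2$, so $\|\tilde x-x\|\le3\theta R<1$.

We have $\tilde x=\alpha x+\gamma y'$, where now $\alpha=(1-\theta)w_j/w_i$ and

$$\gamma=(1-\theta)(z(x')-z(x))+(1-\theta-\alpha)z(x)+\theta+s\ge-\frac\theta4-\frac\theta4+\frac\theta2=0.$$

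Also $|z(\tilde x)|\le(1-\theta)C+3\theta/2\le C$. This proves L2. By (3) and (14),

$$D(\tilde x,x)=D(\tilde x,x')+D(x',x)+\theta A\ge\theta(S-m)\ge\theta S/2.\tag{15}$$

Let $\Theta$ be the triangle with vertices $x'$ and $y'\pm d$. By (4), $D(\cdot,x')\le2m$ on $\Theta$. Then (3) gives

$$0\le D(p,\tilde x)\le\psi(p):=2m-\langle\omega,p-\tilde x\rangle\qquad(p\in\Theta).$$

The affine function $\psi$ is at most $3m$ at $x_\theta$, whose barycentric coordinates are all at least $\theta/2$. Hence $\psi\le6m/\theta$ on $\Theta$. Write $O(m)$ for a quantity bounded in modulus by $m$ times a constant depending only on $R$. We have shown that

$$D(p,\tilde x)=O(m),\qquad\langle\omega,p-\tilde x\rangle=O(m)\qquad(p\in\Theta).\tag{16}$$

*Choice of the error.* Take $e_0\in B^*$ with $\langle e_0,y'\rangle=-\langle\omega,y'\rangle$ and $\|e_0\|\le2Rm$. Put

$$\tau=\sigma\theta S/4,\qquad e=\tau h+e_0,\qquad v=f'(x)-f'(\tilde x)-e=\zeta-\omega-e.$$

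For large $K$, (14) and (15) give $\|e\|\le\sigma\theta S/2\le\sigma D(\tilde x,x)$, which is (6). We have $\langle v,y'\rangle=0$ and, by (16),

$$\langle v,x'-\tilde x\rangle=\theta A+O(m),\qquad\langle v,y'-\tilde x\rangle=-(1-\theta)A+O(m).\tag{17}$$

For large $K$ this gives L3. On $E$, $v$ is then a positive multiple of the first coordinate, so $\langle v,x-\tilde x\rangle>0$.

Let $x^+$ be the Bregman projection of $x$ onto $H$. Then $f'(x)-f'(x^+)=\rho v$, where $\rho\ge0$ by monotonicity of $f'$. By (3), $\ell(x)-\ell(x^+)=D(x^+,x)+\rho\langle v,\tilde x\rangle\ge0$. In particular $\|x^+\|\le R$.

*Position of $x^+$.* By (3),

$$0\le D(y'\pm d,x)\le2m+D(x',x)+A\mp\langle\zeta,d\rangle,$$

so $|\langle\zeta,d\rangle|\le2S$. Together with (16), this gives $|\langle v,d\rangle|\le4S$ for large $K$. Put $\mu=\theta A/(16S)$, and consider the points

$$p_1=(1-\mu)x'+\mu(y'+d),\qquad p_2=y'+\mu d$$

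of $\Theta$. By (17), for large $K$,

$$\langle v,p_1-\tilde x\rangle\ge\theta A-5\mu S+O(m)>0,\qquad\langle v,p_2-\tilde x\rangle\le-(1-\theta)A+4\mu S+O(m)<0.$$

Hence some $p\in[p_1,p_2]$ lies in $H$, and it satisfies $\langle h,p\rangle=\mu\varepsilon$.

By (3), on $H$ the function $D(\cdot,x)$ differs by a constant from $D(\cdot,\tilde x)-\langle e,\cdot-\tilde x\rangle$. Comparing its values at $x^+$ and $p$, and using (16), we get

$$\tau\langle h,x^+\rangle\ge\tau\mu\varepsilon+O(m).$$

Here $\tau\mu\varepsilon=\sigma\theta^2\varepsilon A/64\ge\sigma\theta^2\varepsilon Km/64$. For large $K$ we conclude that

$$\langle h,x^+\rangle\ge\mu\varepsilon/2\ge2^{-n_0}\theta\varepsilon K/32=:\delta.$$

This proves L4. □

### 4.4 Construction of the objective

The next lemma uses the classical device behind the smooth norm of $c_0$ (see [4]).

**Lemma 8.** *Let $\tilde x^k\in\ker h$, $v^k\in B^*$ and $\beta_k>0$ satisfy*

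$$\langle v^k,\tilde x^j\rangle\le\beta_k<\langle v^k,\tilde x^k\rangle\qquad(j>k).\tag{18}$$

*Then there are $\lambda_k\in(0,2^{-k}]$ and a convex $C^1$ function $\varphi:B\to\mathbb R$ such that $\varphi'(\tilde x^k)=\lambda_kv^k$, $0$ minimizes $\varphi$, and all minimizers lie in $\ker h$.*

*Proof.* The function $\Psi(u)=\sum_k\max\{2u_k-1,0\}^2$ is convex and $C^1$ on $c_0$, because the sum is locally finite. The Minkowski functional $N$ of $\{\Psi\le1\}$ is nonnegative, convex and Lipschitz. Where it is positive it is $C^1$, by the implicit function theorem, since $\langle\Psi'(u),u\rangle\ge1$ when $\Psi(u)=1$. Hence $N^2$ is convex and $C^1$ everywhere. If $u_k>0$ and $u_j\le u_k/2$ for all $j\ne k$, then $N(u)=u_k$.

Put $A_k(x)=t_k(\langle v^k,x\rangle-\beta_k)$. Choose $t_k>0$ successively, so small that

$$t_k(\|v^k\|+\beta_k)\le2^{-k},\qquad\lambda_k:=2t_kA_k(\tilde x^k)\le2^{-k},\qquad A_k(\tilde x^j)\le\tfrac14A_j(\tilde x^j)\quad(j<k).$$

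Then $A=(A_k)$ is a continuous affine map from $B$ to $c_0$. Define

$$\varphi(x)=N(Ax)^2+\langle h,x\rangle^2.$$

All coordinates of $A(0)$ are negative, so $\varphi(0)=0$, which gives the statements on minimizers. By (18), $A_j(\tilde x^k)\le0$ for $j<k$. Together with the choice of the $t_j$ for $j>k$, this gives $N(Ax)=A_k(x)$ near $\tilde x^k$. Thus $\varphi'(\tilde x^k)=\lambda_kv^k$. □

**Theorem 2.** *Let $f\in\mathcal G$ fail W. Consider Algorithm I with any $\sigma\in(0,1]$, or Algorithm II with any $\sigma\in(0,1)$. There are a convex $C^1$ function $\varphi:B\to\mathbb R$ which attains its minimum, positive parameters $\lambda_k\to0$, and a bounded run for $T=\varphi'$ such that some weak accumulation point of $\{x^k\}$ does not minimize $\varphi$.*

*Proof.* Start from the positive multiple $x^0$ of $y_1$ with level $c+1$, which is aligned with $y_1$. We proceed in stages. Suppose that the current point is aligned with $y$. Choose $y'=y_n$ with $n$ so large that the preceding lemmas apply, and that

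$$|\langle v^k,y'\rangle|\le\langle v^k,\tilde x^k\rangle/(4C)\tag{19}$$

for each of the finitely many steps already made. This is possible because $y_n\rightharpoonup0$ and the right-hand sides are positive.

Take a $\delta$-lateral step from Lemma 5 or Lemma 7, and precede it by the exact steps of Lemma 3. The stage ends at a point aligned with $y'$, so the construction continues. The number $\delta$ is the same in all stages.

We verify (18). Let $k$ be a step of the stage with plane $\operatorname{span}\{y,y'\}$. By Lemma 3 and L3, $\langle v^k,y'\rangle\le0<\langle v^k,\tilde x^k\rangle$. By Lemma 3 and L2, $\langle v^k,\tilde x^j\rangle<\langle v^k,\tilde x^k\rangle$ for the finitely many later steps $j$ of the same stage.

An auxiliary point of a later stage has the form $\tilde x^j=w\hat y+z\hat y'$, with $0<w\le C$ and $|z|\le C$. Here $\hat y'$ satisfies (19), while $\hat y$ either satisfies (19) or equals $y'$. Therefore $\langle v^k,\tilde x^j\rangle\le\langle v^k,\tilde x^k\rangle/2$. So (18) holds for suitable $\beta_k>0$.

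Lemma 8 now makes our steps a run for $T=\varphi'$. All iterates have level at most $c+1$, so they are bounded. Infinitely many of them satisfy $\langle h,x^k\rangle\ge\delta$. A weak accumulation point of these iterates lies outside $\ker h$, and hence is not a minimizer. □

## 5 The scope of the inexact methods

Theorems 1 and 2 give the characterization of regularizing functions.

**Theorem 3.** *For $f\in\mathcal G$, the following statements are equivalent.*

*i) $f$ satisfies W.*

*ii) Algorithm II is reliable for every $\sigma\in[0,1)$.*

*iii) Algorithm II is reliable for some $\sigma\in(0,1)$.*

*Moreover, reliability of Algorithm I for some $\sigma\in(0,1]$ implies (i).*

The corresponding statement for spaces separates the exact method from the inexact ones.

**Theorem 4.** *i) Algorithm II is reliable for some $f\in\mathcal G(B)$ and some $\sigma\in(0,1)$ if and only if the unit ball of $B$ is uniform Eberlein in the weak topology. In that case the square of one equivalent norm works for all $\sigma\in[0,1)$. This covers every separable reflexive space.*

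*ii) On the reflexive space $B_0$ of Proposition 2, the exact method is reliable for the square of some equivalent norm, which belongs to $\mathcal G(B_0)$. Neither Algorithm I nor Algorithm II is reliable on $B_0$ for any $f\in\mathcal G(B_0)$ and any $\sigma>0$.*

*Proof.* Item (i) and the negative part of (ii) follow from Theorem 3 and Propositions 1 and 2. These propositions also provide a squared norm $g\in\mathcal G(B_0^*)$ satisfying W. Its conjugate $f=g^*$ is the square of an equivalent smooth and strictly convex norm on $B_0$. Theorem 1(ii) applies to $f$. □

We turn to Algorithms III and IV of [12], the inexact augmented Lagrangian methods. They address the minimization of a convex Fréchet differentiable $g$ under convex Fréchet differentiable constraints $G(\omega,x)\le0$ for almost all $\omega$, where $G(\cdot,x)$ and $G'_x(\cdot,x)$ are $p$-integrable and $1<p<\infty$. They use the regularizing function $F(x,y)=f(x)+\frac1r\|y\|_q^r$, with $r>1$ and $q=p/(p-1)$.

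**Corollary 1.** *Let $f\in\mathcal G$ and $\sigma\in(0,1)$. All weak accumulation points of Algorithm IV are optimal pairs, for every such problem with a Karush-Kuhn-Tucker pair and every bounded parameter sequence, if and only if $f$ satisfies W. Condition W is also necessary for the same property of Algorithm III.*

*Proof.* By Propositions 10 and 13 of [12], Algorithm IV is an instance of Algorithm II, with regularizing function $F$, for a maximal monotone operator whose zeroes are the Karush-Kuhn-Tucker pairs. These pairs are optimal. The second summand of $F$ satisfies H1–H4 ([12], Proposition 2). Hence $F\in\mathcal G$, and $F$ satisfies W when $f$ does. Theorem 1(i) gives sufficiency.

For necessity, take $g=\varphi$ from Theorem 2, $G\equiv0$, and initial multiplier zero. The multipliers remain zero. All steps of Theorem 2 are exact, or obey (7), or obey the first case of (6), so they are steps of the corresponding augmented Lagrangian method. □

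Finally, we show that failure can also occur with constant parameters. Even in Hilbert space, H2 cannot be replaced by total convexity.

**Proposition 3.** *For each $\sigma\in(0,1)$ there is a totally convex $f\in\mathcal G(\mathbb R\times\ell_2)$ with Lipschitz derivative, together with a maximal monotone operator with zeroes and a run of Algorithm II with $\lambda_k\equiv1$, none of whose weak accumulation points is a zero.*

*Proof.* By [10] (see also [2]), there is a proper lower semicontinuous convex $\psi$ on $\ell_2$ and a sequence with $w^k-w^{k+1}\in\partial\psi(w^{k+1})$ which converges weakly, but not strongly, to a minimizer. The distances to this minimizer are nonincreasing. After translating and scaling, $w^k\rightharpoonup0$ and $\|w^k\|\to1$. The numbers $s_k=\frac12\|w^{k+1}-w^k\|^2$ are positive.

Let $Q_n$ delete the first $n$ coordinates. Each set $I_n=\{k:\|Q_nw^{k+1}\|^2<1/2\}$ is finite. Choose $\epsilon_n>0$, $n\ge1$, with $\epsilon_n\le2^{-n}\sigma s_k$ for $k\in I_n$, and with small sum $\epsilon$. Take a smooth $\chi:\mathbb R\to[0,1]$ which equals $1$ near $0$ and vanishes on $[1/2,\infty)$. Put

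$$\rho(w)=\sum_n\epsilon_n\,\chi(\|Q_nw\|^2)^2.$$

Then $\rho>0$ everywhere, and $\rho(w^{k+1})\le\sigma s_k$. The functions $\rho$, $\|\rho'\|$ and $\|\rho''\|$ are uniformly $O(\epsilon)$. By the Cauchy-Schwarz inequality, $\|\rho'\|^2=O(\epsilon\rho)$.

Take a smooth convex $\vartheta$ which vanishes on $[-1,1]$ and has $\vartheta''=2$ outside $(-2,2)$. Take a smooth compactly supported $\pi$ with $\pi(t)=t^2$ on $[-2,2]$. Define

$$f(t,w)=\tfrac12\|w\|^2+\vartheta(t)+\rho(w)\pi(t).$$

Its Hessian is bounded, and its value in the direction $(\beta,u)$ is

$$\|u\|^2+(\vartheta''+\rho\pi'')\beta^2+2\pi'\beta\langle\rho',u\rangle+\pi\rho''(u,u).$$

For small $\epsilon$ this is at least $\frac12\|u\|^2+\rho(w)\beta^2$. For $|t|\le2$ this follows from $\pi''=2$ and $\|\rho'\|^2=O(\epsilon\rho)$, and for $|t|\ge2$ from $\vartheta''=2$. So $f$ is locally strongly convex, hence totally convex. It differs from $\frac12\|w\|^2+t^2$ by a Lipschitz function, which gives H1 and H4.

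Let $T$ be the subdifferential of the function equal to $\psi(w)$ when $t=0$, and to $\infty$ otherwise. Put $x^0=(0,w^0)$ and $\tilde x^k=(0,w^{k+1})$. Let $x^{k+1}$ be the Bregman projection of $\tilde x^k$ onto $\{t=1/2\}$.

Since $f'(0,w)=(0,w)$, the second component of $f'(x^k)$ is $w^k$. Hence $f'(x^k)-f'(x^{k+1})\in T(\tilde x^k)$. By (3) with $y=(0,w^k)$, we have $D(\tilde x^k,x^k)\ge s_k$. Lemma 4 with $p=(1,w^{k+1})$ gives

$$D(\tilde x^k,x^{k+1})\le\rho(w^{k+1})\le\sigma D(\tilde x^k,x^k).$$

We thus have a run, which is bounded by Lemma 2. All its weak accumulation points have $t=1/2$, while all zeroes of $T$ have $t=0$. □

Two questions are not settled here. We do not claim that W is sufficient for Algorithm I. We have also not proved that every $f\in\mathcal G$ failing W admits a counterexample with constant parameters.

## References

[1] Bauschke, H.H., Borwein, J.M., Combettes, P.L. Bregman monotone optimization algorithms. *SIAM Journal on Control and Optimization* **42** (2003) 596-636.

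[2] Bauschke, H.H., Matoušková, E., Reich, S. Projection and proximal point methods: convergence results and counterexamples. *Nonlinear Analysis* **56** (2004) 715-738.

[3] Benyamini, Y., Starbird, T. Embedding weakly compact sets into Hilbert space. *Israel Journal of Mathematics* **23** (1976) 137-141.

[4] Bonic, R., Frampton, J. Smooth functions on Banach manifolds. *Journal of Mathematics and Mechanics* **15** (1966) 877-898.

[5] Borwein, J., Guirao, A.J., Hájek, P., Vanderwerff, J. Uniformly convex functions on Banach spaces. *Proceedings of the American Mathematical Society* **137** (2009) 1081-1091.

[6] Burachik, R.S., Scheimberg, S. A proximal point method for the variational inequality problem in Banach spaces. *SIAM Journal on Control and Optimization* **39** (2001) 1633-1649.

[7] Davis, W.J., Figiel, T., Johnson, W.B., Pełczyński, A. Factoring weakly compact operators. *Journal of Functional Analysis* **17** (1974) 311-327.

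[8] Deville, R., Godefroy, G., Zizler, V. *Smoothness and Renormings in Banach Spaces.* Longman, Harlow (1993).

[9] Fabian, M., Godefroy, G., Zizler, V. The structure of uniformly Gâteaux smooth Banach spaces. *Israel Journal of Mathematics* **124** (2001) 243-252.

[10] Güler, O. On the convergence of the proximal point algorithm for convex minimization. *SIAM Journal on Control and Optimization* **29** (1991) 403-419.

[11] Hundal, H.S. An alternating projection that does not converge in norm. *Nonlinear Analysis* **57** (2004) 35-61.

[12] Iusem, A.N., Gárciga Otero, R. Inexact versions of proximal point and augmented Lagrangian algorithms in Banach spaces. *Numerical Functional Analysis and Optimization* **22** (2001) 609-640. Results are numbered as in the version of October 15, 2001.

[13] Kutzarova, D.N., Troyanski, S.L. Reflexive Banach spaces without equivalent norms which are uniformly convex or uniformly differentiable in every direction. *Studia Mathematica* **72** (1982) 91-95.

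[14] Laude, E. All roads lead to Rome: path-following augmented Lagrangian methods via Bregman proximal regularization. arXiv:2602.15710 (2026).

[15] Pauwels, E. On the nature of Bregman functions. arXiv:2302.02689 (2023).

[16] Reem, D., Reich, S. Solutions to inexact resolvent inclusion problems with applications to nonlinear analysis and optimization. arXiv:1610.01871 (2016).

[17] Reem, D., Reich, S., De Pierro, A. Re-examination of Bregman functions and new properties of their divergences. arXiv:1803.00641 (2018).

[18] Reich, S., Sabach, S. Two strong convergence theorems for a proximal method in reflexive Banach spaces. *Numerical Functional Analysis and Optimization* **31** (2010) 22-44.

[19] Rockafellar, R.T. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization* **14** (1976) 877-898.

[20] Solodov, M.V., Svaiter, B.F. A hybrid projection-proximal point algorithm. *Journal of Convex Analysis* **6** (1999) 59-70.

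[21] Solodov, M.V., Svaiter, B.F. An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions. *Mathematics of Operations Research* **25** (2000) 214-230.
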